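\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Short proofs for single machine scheduling with the OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper the problem of sequencing $n$ jobs on one machine under $K$ explicitly listed scenarios is revisited. For the maximum weighted tardiness, Kasperski and Zieli\'nski showed that the average and the median cost are hard to minimize when $K$ is unbounded, while the Hurwicz criterion can be minimized in $O(K^2n^4)$ time. Simpler proofs of both results are given. The hardness follows from a pigeonhole argument, which also rules out every constant approximation ratio for the average unless P=NP. The algorithm lists certificates of infeasibility and thereby avoids a parametric analysis, one step of which is shown to be incorrect. The same certificates give a polynomial algorithm for this cost function with arbitrary OWA weights when $K$ is constant.
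\end{abstract}

\section{Introduction}

When the parameters of a scheduling problem are uncertain, one may list their possible realizations, called \emph{scenarios}, and aggregate the costs that a schedule incurs under them. The \emph{Ordered Weighted Averaging} (OWA) operator of Yager~\cite{YA88} covers the usual ways of doing so, including the maximum, average, median and Hurwicz criteria. It was applied to single machine scheduling by Kasperski and Zieli\'nski~\cite{KZ14}.

Let us recall the known results. No single theorem of~\cite{KZ14} is labeled as the main one. We take its main result to be the following classification for the maximum weighted tardiness with $n$ jobs and an unbounded number $K$ of scenarios. Minimizing the average or the median is strongly NP-hard, even for unit processing times and weights. Unless P=NP, the average cannot be approximated within $7/6-\epsilon$, and the median cannot be approximated at all \cite[Theorem~1]{KZ14}. In contrast, the Hurwicz criterion can be minimized in $O(K^2n^4)$ time, even with precedence constraints and with all parameters uncertain \cite[Theorem~4]{KZ14}. The later paper~\cite{KZ17} reuses the same reduction, keeps the bound $7/6-\epsilon$, and reports a pseudopolynomial algorithm and an approximation scheme for constant~$K$. The closest earlier algorithm is that of Hoogeveen~\cite{H96}, which minimizes a nondecreasing function of two maximum cost criteria in $O(n^4)$ time. There both criteria depend on the same completion times, so uncertain processing times are not covered.

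We give simpler proofs of both parts of the classification, at full strength.
\begin{itemize}
\item The hardness proof in~\cite{KZ14} encodes truth assignments, shows that good schedules have a normal form, and splits the median into cases. We keep its idea of blocks of unit jobs, but let the scenarios be the elements of a \textsc{Hitting Set} instance. One pigeonhole argument then applies to every schedule, with no normal form and no cases (Theorem~\ref{thard}). It excludes every constant ratio for the average unless P=NP, which answers a question from~\cite{KZ14}.
\item The proof for the Hurwicz criterion in~\cite{KZ14} uses an exchange argument, adapts it to a side constraint, traces the optimal schedule from breakpoint to breakpoint, and counts the breakpoints. The counting step is incorrect, as a three-job example will show. We need none of these steps. We run one greedy pass for each of $O(n^2)$ sets that are known in advance, and sort the output (Theorem~\ref{thur}).
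\end{itemize}
The two lemmas used in the second proof also solve the tardiness problem in polynomial time for arbitrary OWA weights and constant~$K$ (Theorem~\ref{tbound}). This answers another question from~\cite{KZ14}.

Section~\ref{sform} fixes the notation and Section~\ref{stard} proves the above results. Section~\ref{ssum} is a supplement. It gives a self-contained version of the 2-approximation from~\cite{KZ14} for the weighted sum of completion times, for nonincreasing OWA weights and deterministic processing times or job weights.

\section{Problem formulation}
\label{sform}

We follow the notation of~\cite{KZ14}. The set $J$ of $n$ jobs is partially ordered, and $h\rightarrow j$ means that $j$ is a \emph{successor} of~$h$. A \emph{schedule} $\pi$ is a permutation of $J$ that respects this order, and $pred(\pi,j)$ consists of $j$ and the jobs before it in~$\pi$. A \emph{sink} of $D\subseteq J$ is a job of $D$ with no successor in~$D$.

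Scenario $S_i$, $i\in[K]=\{1,\dots,K\}$, gives each job $j$ a processing time $p_j(S_i)$, a due date $d_j(S_i)$ and a weight $w_j(S_i)$, all nonnegative rationals. Put $p(D,S_i)=\sum_{j\in D}p_j(S_i)$. Under $S_i$, job $j$ is completed at time $C_j(\pi,S_i)=p(pred(\pi,j),S_i)$, and the cost of $\pi$ is denoted by $f(\pi,S_i)$.

Let $v_1,\dots,v_K\geq 0$ sum to one. For a vector $\pmb{y}$ with sorted components $y_{(1)}\geq\dots\geq y_{(K)}$, set ${\rm owa}(\pmb{y})=\sum_{k}v_ky_{(k)}$. This function is nondecreasing in each component and positively homogeneous. For a scheduling problem $\mathcal{P}$, the problem \textsc{Min-Owa}~$\mathcal{P}$ asks for a schedule minimizing
$${\rm OWA}(\pi)={\rm owa}(f(\pi,S_1),\dots,f(\pi,S_K)).$$
Its special cases include \textsc{Min-Average} (all $v_k=1/K$), \textsc{Min-Median} ($v_{\lfloor K/2\rfloor+1}=1$) and \textsc{Min-Hurwicz} ($v_1=\alpha$ and $v_K=1-\alpha$, where $\alpha\in[0,1]$). Running times count arithmetic operations and comparisons. We write $[x]^+=\max\{0,x\}$ and $\min\emptyset=\infty$.

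\section{The maximum weighted tardiness cost function}
\label{stard}

In $1|prec|\max w_jT_j$ the cost of a schedule is
$$f(\pi,S_i)=\max_{j\in J}f_{ij}(pred(\pi,j)),\qquad\text{where}\quad f_{ij}(D)=w_j(S_i)\,[p(D,S_i)-d_j(S_i)]^+.$$
We use $f_{ij}(D)$ for all $j\in J$ and $D\subseteq J$. These functions are \emph{monotone}: $B\subseteq D$ implies $f_{ij}(B)\leq f_{ij}(D)$. The case of unit weights and no precedence constraints is $1||T_{\max}$.

\subsection{Hardness of the problem}

In \textsc{Hitting Set} we are given nonempty sets $E_1,\dots,E_m\subseteq[K]$ and seek the minimum size $\tau$ of a set that meets all of them. Deciding whether $\tau\leq L$ for a given $L\in[K]$ is NP-complete~\cite{K72}. The problem is \textsc{Set Cover} with the roles of sets and elements exchanged, so it is NP-hard to approximate within any constant factor~\cite{DS14}. For the original bound $7/6-\epsilon$ it is enough to know that \textsc{Vertex Cover}, the case $|E_e|=2$, is NP-hard to approximate within that factor~\cite{H01}. (The reduction in~\cite{KZ14} starts from minimum satisfiability, whose connection with \textsc{Vertex Cover} is due to Marathe and Ravi~\cite{MR96}.)

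\begin{thm}
\label{thard}
Let $K$ be a part of the input. Even if all processing times are equal to~1,
\begin{enumerate}
\item[(i)] \textsc{Min-Average}~$1||T_{\max}$ is strongly NP-hard and, unless P=NP, cannot be approximated within any constant factor;
\item[(ii)] \textsc{Min-Median}~$1||T_{\max}$ is strongly NP-hard and, unless P=NP, cannot be approximated within any factor, even one depending on the instance.
\end{enumerate}
\end{thm}
\begin{proof}
For each set $E_e$ create a \emph{block} of unit jobs $(e,i)$, $i\in E_e$, and let $n_e=|E_1|+\dots+|E_e|$. Job $(e,i)$ has due date $n_e-1$ under $S_i$ and $n_e$ under the other $K-1$ scenarios. For a schedule~$\pi$ let $H(\pi)=\{i\in[K]: f(\pi,S_i)>0\}$.

\emph{Every $H(\pi)$ is a hitting set.} Each of the $n_e$ jobs in the first $e$ blocks has due date at most $n_e-1$ under some $S_i$ with $i\in E_e$. They cannot all be completed by time $n_e-1$, so $H(\pi)$ meets~$E_e$.

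Conversely, given a hitting set $H$, process the blocks in order and end each block $e$ with a job $(e,i)$ such that $i\in H$. In block $e$ only this job is ever late, by one unit and only under~$S_i$. So the cost under $S_i$ is at most~1 for $i\in H$, and~0 otherwise. Costs are integers, and therefore
$$|H(\pi)|\leq\sum_{i\in[K]}f(\pi,S_i)\quad\text{for all }\pi,\qquad \min_\pi|H(\pi)|=\min_\pi\sum_{i\in[K]}f(\pi,S_i)=\tau.$$

Thus a $\rho$-approximate schedule $\pi$ for the average gives a hitting set $H(\pi)$ of size at most~$\rho\tau$. No due date exceeds the number of jobs, so (i) follows.

For (ii), add $K-L$ scenarios with all due dates~$0$ and $L$ scenarios with all due dates~$n_m$. Exactly $|H(\pi)|+K-L$ of the $2K$ costs of $\pi$ are now positive. The median is the $(K+1)$st largest cost, so it is zero if and only if $|H(\pi)|\leq L$. Hence it is strongly NP-hard to decide whether the optimum is zero, and any approximation algorithm would decide this.
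\end{proof}

\subsection{Polynomially solvable cases}

Call a vector $\pmb{t}=(t_1,\dots,t_K)\geq 0$ \emph{attainable} if some schedule $\pi$ has $f(\pi,S_i)\leq t_i$ for all~$i$. A nonempty set $B\subseteq J$ \emph{blocks} $\pmb{t}$ if every sink $j$ of $B$ has $f_{ij}(B)>t_i$ for some~$i$. The first lemma is the decision form of Lawler's rule~\cite{LA73}. That the rule needs only monotonicity is well known, see~\cite{BF90}.

\begin{lem}
\label{lblock}
A vector $\pmb{t}$ is attainable if and only if no set blocks it. In $O(Kn^2)$ time one can find a schedule attaining $\pmb{t}$ or a set blocking it.
\end{lem}
\begin{proof}
Let $B$ block $\pmb{t}$. In any schedule $\pi$, the last job $j$ of $B$ is a sink of $B$, and $B\subseteq pred(\pi,j)$. By monotonicity, $f(\pi,S_i)>t_i$ for some~$i$.

Conversely, start with $D=J$ and keep deleting from $D$ a sink $j$ with $f_{ij}(D)\leq t_i$ for all~$i$. If we get stuck at a nonempty $D$, then $D$ blocks~$\pmb{t}$. Otherwise the reversed order of deletions attains~$\pmb{t}$. A step takes $O(Kn)$ time if we maintain the sums $p(D,S_i)$ and, for each job, the number of its successors in~$D$.
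\end{proof}

The second lemma is the familiar fact that $n$ lines cut the plane into $O(n^2)$ pieces.

\begin{lem}
\label{llines}
For each $k\in[K]$ one can list in $O(n^3)$ time a family $\mathcal{Q}_k$ of at most $2n^2$ subsets of $J$ that contains $\{j\in J: f_{kj}(B)>t\}$ for all $B\subseteq J$ and $t\geq 0$.
\end{lem}
\begin{proof}
Let $\ell_j(x)=w_j(S_k)(x-d_j(S_k))$. The set in question is $\{j:\ell_j(x)>t\}$ for $x=p(B,S_k)$. If it is nonempty, it equals $\{j:\ell_j(x)\geq\ell_h(x)\}$, where $h$ is its member with the least~$\ell_h(x)$. For a fixed $h$, the other lines cross $\ell_h$ at no more than $n-1$ values of~$x$. These values divide the real axis into at most $2n-1$ points and open intervals, and the latter set is constant on each of them. List it for each $h$ and each piece, and add the empty set.
\end{proof}

\subsubsection{The Hurwicz criterion}

\begin{thm}
\label{thur}
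For every $\alpha\in[0,1]$, an optimal schedule for \textsc{Min-Hurwicz}~$1|prec|\max w_jT_j$ can be found in $O(K^2n^4)$ time.
\end{thm}
\begin{proof}
As in~\cite{KZ14}, we try each $S_k$ as the cheapest scenario. For a fixed $k$, identify a pair $(s,t)$ of nonnegative reals with the vector that has $t_k=\min\{s,t\}$ and all other components equal to~$s$. A schedule attains $(s,t)$ if all its costs are at most $s$ and its cost under $S_k$ is at most~$t$. The optimal Hurwicz value is therefore the minimum of $\alpha s+(1-\alpha)t$ over all $k$ and all attainable pairs. Put $F_j(D)=\max_{i}f_{ij}(D)$. A nonempty set $B$ blocks $(s,t)$ exactly when each of its sinks $j$ has $F_j(B)>s$ or $f_{kj}(B)>t$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\FORALL{$Q\in\mathcal{Q}_k$}
\STATE $D:=J$
\REPEAT
\STATE $a:=\min\{F_j(D): j\text{ is a sink of }D,\ j\notin Q\}$, \quad $b:=\min\{f_{kj}(D): j\in Q\}$
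\STATE record the pair $(a,b)$
\STATE if $a<\infty$, delete from $D$ a sink $j\notin Q$ with $F_j(D)=a$
\UNTIL{$a=\infty$ or $D=\emptyset$}
\ENDFOR
\end{algorithmic}
\caption{Lawler's rule in which the jobs of $Q$ are never deleted.}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} records $N\leq 2n^3$ pairs, in $O(Kn)$ time each. We claim that
\begin{equation}
\label{ekey}
(s,t)\text{ is not attainable}\iff s<a\text{ and }t<b\text{ for some recorded pair }(a,b).
\end{equation}
If $s<a$ and $t<b$, then the set $D$ for which $(a,b)$ was recorded blocks $(s,t)$. Conversely, if $(s,t)$ is not attainable, Lemma~\ref{lblock} gives a blocking set~$B$. Consider the pass for $Q=\{j\in J: f_{kj}(B)>t\}\in\mathcal{Q}_k$, and its last step that starts with $D\supseteq B$. In this step $b>t$ by monotonicity. If $a=\infty$, we are done. Otherwise the deleted job $j$ belongs to $B$, by the choice of the step. It is then a sink of $B$ outside $Q$, so $a=F_j(D)\geq F_j(B)>s$. This proves~(\ref{ekey}).

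Sort the recorded pairs so that $a_1\geq\dots\geq a_N$, set $a_{N+1}=0$, and form the candidates
$$\bigl(a_{r+1},\ \max\{0,b_1,\dots,b_r\}\bigr),\qquad r=0,\dots,N.$$
By~(\ref{ekey}), every finite candidate is attainable, and every attainable $(s,t)$ is componentwise at least the candidate with $r=|\{q: a_q>s\}|$. So some finite candidate minimizes $\alpha s+(1-\alpha)t$, and we find it in $O(Kn^4)$ time. Choose the best candidate over all $k$, and obtain a schedule attaining it from Lemma~\ref{lblock}.
\end{proof}

The device of looking at the first deletion from $B$ is borrowed from the analysis of smallest-last orderings of graphs~\cite{MB83}.

We now give the example announced in the introduction. The proof in~\cite{KZ14} follows a minmax schedule subject to $f(\pi,S_k)\leq t$ as $t$ decreases. It bounds the number of breakpoints by asserting that a job which has been forced to the left never moves to the right again. Take three jobs with processing times $(2,1,1)$, due dates $(0,2,0)$ and no precedence constraints. Let their weights be $(0,5,1)$ under $S_1$ and $(10,0,0)$ under $S_2$. The costs are as follows.
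\begin{center}
\begin{tabular}{l|cccccc}
$\pi$ & $(1,2,3)$ & $(1,3,2)$ & $(2,1,3)$ & $(3,1,2)$ & $(2,3,1)$ & $(3,2,1)$\\ \hline
$f(\pi,S_1)$ & 5 & 10 & 4 & 10 & 2 & 1\\
$f(\pi,S_2)$ & 20 & 20 & 30 & 30 & 40 & 40
\end{tabular}
\end{center}
For $k=1$ the breakpoints are $t=5,4,1$, with unique optimal schedules $(1,2,3)$, $(2,1,3)$ and $(3,2,1)$. Job~2 is forced out of the second position and then returns to it. So the assertion fails, although the theorem is true.

\subsubsection{The OWA criterion: the bounded case}

The pseudopolynomial algorithm of \cite[Theorem~6]{KZ14} tests all integer vectors $\pmb{t}$ in a box. Our lemmas show that polynomially many vectors suffice.

\begin{thm}
\label{tbound}
For each constant $K$, \textsc{Min-Owa}~$1|prec|\max w_jT_j$ is solvable in $O(n^{2K^2+K+2})$ time.
\end{thm}
\begin{proof}
For each choice of $Q_i\in\mathcal{Q}_i$, $i\in[K]$, take the jobs of $U=Q_1\cup\dots\cup Q_K$ together with all their predecessors. This gives a family $\mathcal{D}$ of $O(n^{2K})$ sets.

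Every vector $\pmb{t}\geq 0$ that is not attainable is blocked by a member of~$\mathcal{D}$. Indeed, let $B$ block~$\pmb{t}$, choose $Q_i=\{j\in J: f_{ij}(B)>t_i\}$, and let $D\in\mathcal{D}$ be the resulting set. All sinks of $B$ lie in $U$, so $B\subseteq D$. Every sink $j$ of $D$ lies in some $Q_i$, so $f_{ij}(D)\geq f_{ij}(B)>t_i$.

Let $V_i=\{0\}\cup\{f_{ij}(D): j\in J,\ D\in\mathcal{D}\}$. Take the cost vector of an optimal schedule and, for each $i$, round its $i$th component down to an element of~$V_i$. This changes no comparison $f_{ij}(D)>t_i$ with $D\in\mathcal{D}$, so the rounded vector is still attainable. Any schedule attaining it is optimal, because ${\rm owa}$ is nondecreasing. It remains to apply Lemma~\ref{lblock} to the $O(n^{(2K+1)K})$ vectors in $V_1\times\dots\times V_K$ and to return the best schedule found.
\end{proof}

\section{The weighted sum of completion times cost function}
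\label{ssum}

Now let $f(\pi,S_i)=\sum_{j\in J}w_j(S_i)C_j(\pi,S_i)$. The next result is \cite[Theorem~12]{KZ14}, which extends the minmax case treated in~\cite{MMS13}. The method, ordering the jobs by their completion times in a linear relaxation, is that of~\cite{S96,HSSW97}. We only streamline it: the relaxation has no triangle constraints, and no polyhedral result or duality is invoked.

\begin{thm}
Let $v_1\geq\dots\geq v_K$, and let the processing times or the job weights be deterministic. Then \textsc{Min-Owa}~$1|prec|\sum w_jC_j$ has a polynomial 2-approximation algorithm.
\end{thm}
\begin{proof}
The cost under $S_i$ is the sum of $p_h(S_i)w_j(S_i)$ over all pairs with $h\in pred(\pi,j)$. It does not change if we exchange processing times with weights and reverse both the schedule and the partial order. So assume that the processing times $p_j$ are deterministic. Minimize ${\rm owa}(\pmb{y})$ over $x_{hj}\geq 0$, $h,j\in J$, subject to
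$$x_{hj}+x_{jh}\geq 1,\qquad C_j=\sum_{h\in J}p_hx_{hj},\qquad C_h\leq C_j\ \text{ if }h\rightarrow j,\qquad y_i=\sum_{j\in J}w_j(S_i)C_j,$$
where the first constraint includes $h=j$. As in~\cite{OT03}, the expression $kr+\sum_i[y_i-r]^+$ is at least $y_{(1)}+\dots+y_{(k)}$, with equality for $r=y_{(k)}$. Hence, with $v_{K+1}=0$,
$${\rm owa}(\pmb{y})=\sum_{k\in[K]}(v_k-v_{k+1})\min_{r_k}\Bigl(kr_k+\sum_{i\in[K]}[y_i-r_k]^+\Bigr).$$
Since $v_k\geq v_{k+1}$, the problem can be written as a linear program of polynomial size. Every schedule $\pi$ gives a solution of value ${\rm OWA}(\pi)$, with $x_{hj}=1$ for $h\in pred(\pi,j)$ and $x_{hj}=0$ otherwise.

Take an optimal solution and order the jobs by nondecreasing $C_j$, breaking ties as in any fixed schedule. This gives a schedule~$\pi$. For a job $j$, let $D=pred(\pi,j)$ and let $P=\sum_{h\in D}p_h$ be its completion time. Then
$$PC_j\geq\sum_{l\in D}p_lC_l\geq\sum_{h,l\in D}p_hp_lx_{hl}\geq P^2/2.$$
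Thus $P\leq 2C_j$, which also holds if $P=0$. So $f(\pi,S_i)\leq 2y_i$ for all $i$, and ${\rm OWA}(\pi)\leq 2\,{\rm owa}(\pmb{y})$.
\end{proof}

\section{Conclusion and open problems}

We have derived the classification of~\cite{KZ14} for the maximum weighted tardiness from a pigeonhole argument, Lawler's rule and a count of crossings of lines. Some questions remain. The proof of Theorem~\ref{thur} shows that there are $O(n^3)$ minimal attainable pairs for each~$k$. We do not know whether the bound $O(n^2)$ stated in~\cite{KZ14} holds when the processing times are uncertain. We also do not know how far the exponent in Theorem~\ref{tbound} can be lowered. Finally, for the average criterion a gap remains between Theorem~\ref{thard} and the ratio $K$ achieved in~\cite{KZ14}.

\end{document}
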